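# The Price of Sample Reweighting in Mobility-Aware Content Preference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobility-aware caching agent commonly predicts its future demand by reweighting past requests. We determine how much this restriction can cost. The terminals have arbitrary preferences, their mobility follows a known finite law that does not depend on the preferences, and the loss is the expected largest error in predicted hit ratio over a given family of placements. For every nontrivial family, we find the worst-case ratio between the minimax loss of reweighting and that of unrestricted learners, up to the universal factor 8.32. The ratio is a factorization norm of the placement matrix divided by a Gaussian rounding constant. It is $\Theta(\sqrt{\theta/\log\theta})$ for a cache of $\theta\ge2$ files, whatever the catalog size. For a catalog of $F$ files it is $\Theta(\sqrt{F/\log F})$ under the $\ell_1$ error and $\Theta(\log F)$ for prefix placements. We also construct large star networks with independently moving terminals in which most popular caching, driven by any linear learner, is essentially no better than random caching on some preference profile. In the same networks a thresholding learner is within $O(\sqrt{\log\theta/\theta})$ of the optimal hit ratio on every profile.

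## I. Introduction

A proactive cache is filled before its users arrive. When mobile terminals (MTs) with different tastes move between cells, the terminals whose requests have been recorded differ from those that will be served. Mobility information must therefore enter the learning rule, and the usual way is through sample weights. This paper asks whether weights are enough.

### A. Background

Learning content popularity for caching is studied in, among others, [3]. Ye, Xiao and Skoglund [1] proposed predicting the preference of a geographic area jointly with mobility. Their agents solve a decentralized version of regularized multi-task learning [2], called DRMTL. Samples are weighted by predicted residence time, and models are transferred to neighbors. The prediction is evaluated by its $\ell_1$ error and by the hit ratio of most popular caching (MPC). The theorems of [1] show that the optimization converges. They do not compare its limit with what another learner could achieve.

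Weighting is also the basic tool of survey sampling [4]. The work closest to ours is that of Chen, Valiant and Valiant [5], whose framework of worst-case data and a known sampling law we adopt. They approximate the best weighted estimator of a scalar mean under squared error. They also exhibit a gap of 1.004 to nonlinear estimators and conjecture that this gap is bounded. Faster algorithms are given in [6], and unbiased minimax estimation of a scalar is treated in [7]. For Gaussian observations, linear estimators are nearly minimax over certain parameter sets [8], [10], and lose to thresholding over sparse ones [9].

### B. Motivation

A caching agent needs more than one scalar. The same weights must predict the hit ratios of all placements among which it will choose. We show that the cost of this requirement is governed by the geometry of the placements. Our contributions are as follows.

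- For a placement matrix $W$ with a nonconstant row, we define two quantities $\Gamma(W)$ and $H(W)$ that do not involve mobility. Under every known finite mobility law, the best reweighting has worst-case error at most $8.32\,\Gamma/H$ times the minimax error (Theorem 1).
- For every such $W$, no factor below $\Gamma/H$ is valid. This remains true for matrix-valued weights and for independent terminals that make one handover (Theorem 2).
- The separation can be nearly total in actual hit ratio. With $\theta^2$ files, linear learners can be held to about $1/\theta$ when the optimum is $1$, while thresholding is nearly optimal on every profile for large $\theta$ (Theorem 3).
- We evaluate $\Gamma/H$ for capacity constraints, the $\ell_1$ error and prefix caching (Corollaries 2 and 3).

Several tools come from elsewhere. The quantity $\Gamma$ is a centered form of the $\gamma_2$ norm, which also governs discrepancy [11] and private query answering [12]. Gaussian rounding with a dominant linear term, and tensor powers, appear in proofs of Grothendieck's inequality [13], [14]. The contrast between functions of one coordinate and functions of low influence comes from [15], [16], and $H$ is related to the Gaussian moment functional of [16]. The step we believe to be new is to combine Gaussian rounding with the least favorable prior of the linear problem. This bounds the nonlinear terms of the rounding by the minimax error itself.

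Section II gives the model and the guarantee for reweighting. Section III constructs the matching mobility laws. Section IV treats examples, and Section V concludes.

## II. System Model and the Guarantee for Reweighting

The files are $\mathcal F=\{1,\dots,F\}$, and $\Delta$ is the probability simplex on $\mathcal F$. A request for file $f$ is written as the unit vector $e_f$. Each of finitely many MTs has an unknown preference $p_m\in\Delta$. We call $p=(p_m)_m$ the *profile*.

### A. Problem Formulation

A *scenario* $\omega$ contains everything an agent knows apart from the files requested, such as its own identity, past trajectories and MT features. It determines two things.

- The number $n_m(\omega)\ge0$ of requests of MT $m$ available to the agent, directly or through communication.
- The share $b_m(\omega)\ge0$ of MT $m$ in the agent's expected future traffic, with $\sum_m b_m(\omega)=1$.

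For equal request rates, $b_m$ is the normalized expected residence time. The geographic preference to be predicted is
$$t_\omega(p)=\sum\nolimits_m b_m(\omega)\,p_m .$$

**Assumption 1.** The scenario has a known law $\mathsf P$ with finite support, which does not depend on $p$. Given $\omega$, the requests $Y_{m,l}$ indexed by $O_\omega=\{(m,l):1\le l\le n_m(\omega)\}$ are independent, and $Y_{m,l}$ has law $p_m$.

We call $(\mathsf P,n,b)$ a *mobility law*. An average over agents is obtained by making the agent a random part of $\omega$. A group of MTs known to share a preference can be treated as one MT.

A finite family of placements is described by a real matrix $W$. The entry $W_{sf}$ is the benefit of placement $s$ for a request for $f$. For ordinary caching, the row $W_s$ is the indicator of the stored files, and $\langle W_s,t\rangle$ is the hit ratio. Errors are measured by the seminorm
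$$\|z\|_W=\max\nolimits_s|\langle W_s,z\rangle| .$$
Choosing the placement that is best for a prediction $\delta$ loses at most $2\|\delta-t\|_W$ in hit ratio.

**Assumption 2.** Some row of $W$ is not constant.

A *learner* is any map $\delta$ from the scenario and the available requests to $\mathbb R^F$. Its risk is $\sup_p\mathbb E\|\delta-t_\omega(p)\|_W$, where the expectation covers the scenario and the requests. By convexity, internal randomization does not reduce this risk. A *reweighting learner* has the form
$$\delta=a_0(\omega)+\sum\nolimits_{(m,l)\in O_\omega}a_{m,l}(\omega)\,Y_{m,l},\tag{1}$$
with $a_0(\omega)\in\mathbb R^F$ and real weights $a_{m,l}(\omega)$. A *linear learner* may use $F\times F$ matrices as weights.

Let $R^*\le R^{\rm lin}\le R^{\rm rw}$ be the infimal risks of all learners, linear learners and reweighting learners. The *price of reweighting* $\kappa_{\rm rw}(W)$ is the least $\kappa$ such that $R^{\rm rw}\le\kappa R^*$ for all mobility laws. We define $\kappa_{\rm lin}(W)$ in the same way.

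**Proposition 1.** Consider DRMTL and mobility-aware DRMTL, problems (P1) and (P2) of [1], with least-squares loss and positive regularization. Suppose the features, sample weights and parameters are determined by the scenario. Then the normalized predictions of the exact solutions, when defined, are reweighting learners.

*Proof.* Each problem splits over files into $F$ copies of one strongly convex quadratic program, and so does the computation of the transferred models. The copies differ only in their labels, and the solution is linear in the labels. Hence the prediction is $\sum a_{m,l}Y_{m,l}$ with scalars determined by $\omega$. Normalization divides by $\sum a_{m,l}$, which does not depend on the files requested. ∎

### B. Error Analysis

Unmarked norms are Euclidean. The first quantity we need is
$$\Gamma(W)=\inf\Big\{\max_s\|u_s\|\cdot\max_f\|w_f\| \;:\; W_{sf}=\langle u_s,w_f\rangle+c_s\ \text{ for all }s,f\Big\},\tag{2}$$
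where $u_s,w_f$ are vectors of any common dimension and the $c_s$ are real.

For the second, let $g$ be a standard Gaussian vector in $\mathbb R^D$. For measurable $\Phi:\mathbb R^D\to\Delta$, put $B_\Phi=\mathbb E[\Phi(g)g^T]$, so that $B_\Phi g$ is the linear part of $\Phi(g)$. Define
$$H(W)=\sup\nolimits_{D,\Phi}\ \mathbb E\|B_\Phi\, g\|_W.\tag{3}$$
Both quantities are positive under Assumption 2.

We begin with a certificate for the value $R^{\rm rw}$. Let $L=\max_{m,\omega}n_m(\omega)$. The index $l=0$ denotes an extra request that is never observed.

**Lemma 1.** There is a finitely supported random pair $Z=(p,\psi)$ with the following properties. Here $p$ is a profile, and $\psi$ assigns a signed row $\pm W_s$ to each scenario and record of requests. Given $Z$, draw $Y_{m,l}\sim p_m$ independently for all $m$ and $0\le l\le L$. Let $\psi_\omega$ be the signed row assigned to $\omega$ and $(Y_{m,l})_{O_\omega}$, and put $K_{\omega m}=\mathbb E\langle\psi_\omega,p_m\rangle$. Then, for each $\omega$ in the support of $\mathsf P$,
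$$\mathbb E\psi_\omega=0,\qquad \mathbb E\langle\psi_\omega,Y_{m,l}\rangle=0\quad\text{for }(m,l)\in O_\omega,\tag{4}$$
and
$$\sum\nolimits_\omega\mathsf P(\omega)\sum\nolimits_m b_m(\omega)K_{\omega m}=R^{\rm rw}.\tag{5}$$

*Proof.* Given in Appendix A. ∎

Condition (4) says only that $\psi_\omega$ is uncorrelated with the data, so a nonlinear learner may still predict it. Passing to Gaussian vectors turns this into independence.

**Lemma 2.** Fix $\Gamma'>\Gamma(W)$ and put $\rho_{\omega m}=K_{\omega m}/\Gamma'$. Then $|\rho_{\omega m}|\le1$. For all integers $k,D\ge1$ there are centered jointly Gaussian vectors $g_m,g_{m,l},h_\omega\in\mathbb R^D$ such that, with $G=(g_m)_m$:

1. Each $g_{m,l}$ and each $h_\omega$ is standard.
2. Given $G$, the $g_{m,l}$ are independent, and their laws do not depend on $l$.
3. $h_\omega$ is independent of $(g_{m,l})_{O_\omega}$.
4. $g_{m,0}-g_m$ is independent of $(G,h_\omega)$, and $\mathbb E[g_{m,0}h_\omega^T]=\rho_{\omega m}^k I$.

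*Proof.* Given in Appendix B. ∎

**Theorem 1 (Guarantee for reweighting).** Under Assumptions 1 and 2,
$$R^{\rm rw}\le\frac{4+\pi}{4-\pi}\cdot\frac{\Gamma(W)}{H(W)}\,R^*\le 8.32\,\frac{\Gamma(W)}{H(W)}\,R^* .$$

*Proof.* Given in Appendix C. ∎

The proof uses two kinds of prior. The first draws requests from $\Phi(g_{m,l})$. It gives $R^*\ge (H/\Gamma)R^{\rm rw}$ up to terms of higher order in $\rho$, whose coefficients may sum to as much as $\Gamma$. The second keeps or overwrites the requests of Lemma 1 according to Gaussian signs. It shows that each higher moment of $\rho$ is $O(R^*/\Gamma)$, which is the size needed.

## III. Mobility Laws That Defeat Linear Learners

We first describe a family of networks and a nonlinear learner for them. We then compare that learner with all linear ones.

### A. Mobility Model

Fix $\mu\in\Delta$ with positive entries and write $D_\mu=\operatorname{diag}(\mu)$. Let $\zeta$ be a finitely supported random vector such that, for some $0<\alpha\le1$,
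$$\mathbb E\zeta=0,\qquad \mu+\zeta\in\Delta,\qquad \mathbb E\zeta\zeta^T\preceq\alpha D_\mu.\tag{6}$$

For $d\ge1$, the mobility law $\mathsf M_d(\mu,\zeta)$ has one MT for each attribute vector $x\in\mathcal F^d$. Put $q=\lceil\sqrt d\rceil$. The scenario consists of copies $\zeta_1,\dots,\zeta_d$ of $\zeta$ and MTs $x^1,\dots,x^q\sim\mu^{\otimes d}$, all independent. MT $x^l$ issues the $l$-th recorded request $Y_l$, and
$$b_x=\prod\nolimits_{j=1}^d(\mu+\zeta_j)(x_j).\tag{7}$$

This law arises in a star network. All MTs start at the hub, MT $x$ requests at a rate proportional to $\mu^{\otimes d}(x)$, and the hub records $q$ requests. There is one leaf for each value $z$ of $(\zeta_1,\dots,\zeta_d)$. Each MT $x$ then moves independently to leaf $z$ with probability $\Pr(z)\,b_x(z)/\mu^{\otimes d}(x)$ and stays there. These probabilities sum to one because $\mathbb E\zeta=0$. Leaf $z$ receives a fraction $\Pr(z)$ of the expected traffic, with composition (7). The risk is thus a traffic-weighted average over leaves, and every leaf may use all recorded requests.

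### B. Thresholded Preference Prediction

Write $|A|_\infty$ for the largest absolute entry of a matrix $A$.

**Algorithm 1.**

1. The hub computes $\hat p=q^{-1}\sum_l Y_l$.
2. For each attribute $j$, it computes the $F\times F$ matrix $\hat P_j$ whose column $c$ is $q^{-1}\sum_l\big(\mathbf 1\{x^l_j=c\}/\mu_c-1\big)Y_l$.
3. It keeps the attributes $J=\{j:|\hat P_j|_\infty>2d^{-1/20}\}$ and sends $\hat p$ and $(\hat P_j)_{j\in J}$ to the leaves.
4. The leaf $(\zeta_1,\dots,\zeta_d)$ predicts $\delta=\hat p+\sum_{j\in J}\hat P_j\zeta_j$.

Only step 3 is nonlinear. It selects the attributes that strongly affect preference. The remaining attributes act together like a Gaussian vector, which is how $H$ enters.

**Lemma 3.** Under (6), the risk of Algorithm 1 on $\mathsf M_d(\mu,\zeta)$ is at most
$$\sqrt\alpha\,H(W)+\alpha\max\nolimits_s\|W_s\|+o(1)\qquad(d\to\infty).$$

*Proof.* Given in Appendix D. ∎

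### C. Error Analysis

A linear learner has too few coefficients to account for all $d$ attributes.

**Lemma 4.** If (6) holds and $\zeta$ has the same law as $-\zeta$, then $R^{\rm lin}\ge\mathbb E\|\zeta\|_W-o(1)$ on $\mathsf M_d(\mu,\zeta)$.

**Lemma 5.** For each $\epsilon\in(0,1)$ there are $\mu\in\Delta$ with positive entries and a symmetric, finitely supported $\zeta^\circ$ such that
$$\mathbf 1^T\zeta^\circ=0,\qquad\mathbb E\zeta^\circ\zeta^{\circ T}\preceq D_\mu,\qquad\mathbb E\|\zeta^\circ\|_W\ge(1-\epsilon)\Gamma(W).$$

*Proof.* Both lemmas are proved in Appendix E. ∎

**Theorem 2 (Price of reweighting).** For every $W$ with a nonconstant row,
$$\frac{\Gamma(W)}{H(W)}\le\kappa_{\rm lin}(W)\le\kappa_{\rm rw}(W)\le8.32\,\frac{\Gamma(W)}{H(W)} .$$
The lower bound already holds over the star networks of Section III-A.

*Proof.* The upper bound is Theorem 1. For the lower bound, take $\mu$ and $\zeta^\circ$ from Lemma 5. For small $\eta>0$, the vector $\zeta=\eta\zeta^\circ$ satisfies (6) with $\alpha=\eta^2$. Letting $d\to\infty$ in Lemmas 3 and 4 gives
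$$\eta(1-\epsilon)\Gamma\le\kappa_{\rm lin}\big(\eta H+\eta^2\max\nolimits_s\|W_s\|\big).$$
Divide by $\eta$, then let $\eta\to0$ and $\epsilon\to0$. ∎

The next result concerns the hit ratio itself. MPC stores the $\theta$ files with the largest predicted values, with ties broken by file index.

**Theorem 3 (Hit ratio of MPC).** Let $\theta\ge2$, $F=\theta^2$ and $\epsilon>0$. There is a star network with equal request rates and independently moving MTs in which both of the following hold.

1. For every linear learner there is a profile on which every leaf has a placement with hit ratio $1$, while the expected hit ratio of MPC is at most $1/\theta+\epsilon$.
2. On every profile, the expected hit ratio of MPC with Algorithm 1 is within $(4\sqrt{\ln\theta}+2)/\sqrt\theta$ of that of the best placement chosen with knowledge of the profile.

*Proof.* Given in Appendix F. ∎

Random caching has expected hit ratio $\theta/F=1/\theta$ here. By Proposition 1, part 1 applies to both least-squares DRMTL models, for any choice of weights and parameters made from the scenario.

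## IV. Examples and Discussion

### A. Placement Families

In this section $\kappa$ stands for either $\kappa_{\rm lin}$ or $\kappa_{\rm rw}$, and all implied constants are universal. The usual norm $\gamma_2(W)$ is (2) with $c_s=0$.

**Corollary 1.** If $W$ has entries in $\{0,1\}$ and a nonconstant row, then $\Gamma\le\gamma_2(W)\le2\Gamma+1$ and
$$\frac{\sqrt\pi\,\Gamma}{2\sqrt{\ln F}}\le\kappa\le27\,\Gamma .$$

**Corollary 2.** Suppose the placements are a family of subsets of $\mathcal F$ that is closed under removing files, and the largest one has $\theta\ge2$ files. Then $\kappa=\Theta(\sqrt{\theta/\log\theta})$. Under the $\ell_1$ error on $F\ge2$ files, the price is $\Theta(\sqrt{F/\log F})$.

This covers capacity constraints with unequal file sizes. The order of the price depends only on the largest number of files that fit.

**Corollary 3.** For prefix placements, $W_{sf}=\mathbf 1\{f\le s\}$ with $1\le s\le F$ and $F\ge2$, we have $\kappa=\Theta(\log F)$.

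*Proof.* The three corollaries are proved in Appendix G. ∎

Prefix placements model the storage of the first $s$ chunks of a video. Their seminorm is the Kolmogorov distance. Corollary 3 therefore also gives the price of estimating a distribution function by weighting under a known sampling law.

### B. Discussion

For caches of size $\theta$, the results locate a threshold. If $R^*=o(\sqrt{\log\theta/\theta})$ along a sequence of mobility laws, then by Corollary 2 some reweighting learner has vanishing hit-ratio loss. Appendix F gives laws with $R^*=O(\sqrt{\log\theta/\theta})$ on which the worst-case hit-ratio loss of every linear learner tends to one.

There are three limits to the results. The networks of Section III have $F^d$ terminals with $d$ large, so they establish a worst case and do not describe typical traces. Theorem 1 proves that good weights exist, without an efficient procedure for computing them. Finally, Theorem 1 compares prediction errors. It bounds the hit-ratio loss of reweighting in terms of $R^*$, and not in terms of the minimax hit-ratio loss.

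## V. Conclusions

For known finite mobility laws and worst-case preferences, the price of sample reweighting is $\Gamma(W)/H(W)$ up to a factor of 8.32, for every nontrivial family of placements. With a cache of $\theta$ files it has order $\sqrt{\theta/\log\theta}$. Even exact knowledge of the mobility law does not remove this loss. In the networks that attain it, a single thresholding step applied to the requests gives the improvement.

## Appendix A: Proof of Lemma 1

Collect all coefficients in (1) into a vector $a$, and call the resulting learner $\delta_a$. For a profile $p$ and a map $\psi$ as in the statement, put
$$\ell_{p,\psi}(a)=\mathbb E\langle\psi_\omega,\,t_\omega(p)-\delta_a\rangle,$$
with the expectation over $\omega$ and the requests. This function is affine in $a$, and the risk of $\delta_a$ is $\max_{p,\psi}\ell_{p,\psi}(a)$.

There are finitely many maps $\psi$, and the coefficients of $\ell_{p,\psi}$ are continuous in $p$. Hence the convex hull $\mathcal C$ of these functions is a compact subset of a finite-dimensional space. The minimax theorem gives
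$$R^{\rm rw}=\inf_a\max_{\ell\in\mathcal C}\ell(a)=\max_{\ell\in\mathcal C}\inf_a\ell(a).$$

A maximizing $\ell$ is affine and bounded below, so it is the constant $R^{\rm rw}$. It is a finite convex combination of functions $\ell_{p,\psi}$, and this combination defines the law of $Z$. The vanishing of the coefficients of $a_0(\omega)$ and $a_{m,l}(\omega)$ is (4). The value at $a=0$ is (5). ∎

## Appendix B: Proof of Lemma 2

Choose a factorization in (2) with $\|u_s\|\le\Gamma'$ and $\|w_f\|\le1$. Adding a coordinate in which all $u_s$ vanish, we may assume $\|w_f\|=1$. Write $w(z)=\sum_f z_fw_f$. When $\psi_\omega=\pm W_s$, put $U_\omega=\pm u_s$ and $C_\omega=\pm c_s$ with the same sign. Then
$$\langle\psi_\omega,z\rangle=\langle U_\omega,w(z)\rangle+C_\omega\qquad(z\in\Delta).\tag{8}$$

In the Hilbert space of square-integrable random vectors on the probability space of Lemma 1, define
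$$v_{m,l}=w(Y_{m,l}),\qquad v_m=w(p_m),\qquad r_\omega=(U_\omega-\mathbb EU_\omega)/\Gamma'.$$
Then $\|v_{m,l}\|=1$ and $\|r_\omega\|\le1$. Add to each $r_\omega$ a component orthogonal to this space, so that $\|r_\omega\|=1$.

Conditional independence given $Z$ yields
$$\langle v_{m,l},v_{m'}\rangle=\langle v_m,v_{m'}\rangle,\qquad\langle v_{m,l},v_{m',l'}\rangle=\langle v_m,v_{m'}\rangle\ \text{ if }(m,l)\ne(m',l').\tag{9}$$

By (8) and $\mathbb E\psi_\omega=0$, we have $\langle\mathbb EU_\omega,w(z)\rangle=-\mathbb EC_\omega$ for every $z\in\Delta$. Hence $\Gamma'\langle r_\omega,w(X)\rangle=\mathbb E\langle\psi_\omega,X\rangle$ for every random $X\in\Delta$. Now use (4) and the independence of $Y_{m,0}$ and $\psi_\omega$ given $Z$. This gives
$$\langle r_\omega,v_{m,l}\rangle=0\ \text{ on }O_\omega,\qquad\langle r_\omega,v_{m,0}\rangle=\langle r_\omega,v_m\rangle=\rho_{\omega m}.\tag{10}$$
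In particular $|\rho_{\omega m}|\le1$.

The $k$-th powers of the inner products of $v_m,v_{m,l},r_\omega$ form the Gram matrix of their $k$-th tensor powers. Take $D$ independent copies of a centered Gaussian family with this covariance, and use them as the coordinates of $g_m,g_{m,l},h_\omega$. Equalities (9) and (10) survive taking $k$-th powers, with $\rho^k_{\omega m}$ in place of $\rho_{\omega m}$.

Property 1 holds because $v_{m,l}$ and $r_\omega$ are unit vectors. By (9), the differences $g_{m,l}-g_m$ are uncorrelated with each other and with $G$, and have covariance $(1-\|v_m\|^{2k})I$. This gives property 2. Together with (10), it also gives properties 3 and 4. ∎

## Appendix C: Proof of Theorem 1

Fix $\Gamma'>\Gamma$ and the factorization of Appendix B. Define
$$V_k=\sum\nolimits_\omega\mathsf P(\omega)\sum\nolimits_m b_m(\omega)\rho_{\omega m}^k,\qquad\bar V=\sup\nolimits_{k\ge2}|V_k|\le1 .$$
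By (5), $R^{\rm rw}=\Gamma'V_1$.

We use the following bound twice. Let $p'$ be a random profile, independent of the scenario, with requests drawn from it as in Assumption 1. For each $\omega$, let $\tau_\omega$ be a random vector with values in $\{0\}\cup\{\pm W_s\}$ whose conditional mean given the requests in $O_\omega$ is zero. Every learner then satisfies
$$\mathbb E\|t_\omega(p')-\delta\|_W\ge\mathbb E\langle\tau_\omega,t_\omega(p')-\delta\rangle=\mathbb E\langle\tau_\omega,t_\omega(p')\rangle$$
at each $\omega$. Since the worst-case risk is at least the average risk,
$$R^*\ge\sum\nolimits_\omega\mathsf P(\omega)\sum\nolimits_m b_m(\omega)\,\mathbb E\langle\tau_\omega,p'_m\rangle.\tag{11}$$

**Step 1: the higher moments are small.** Fix $k\ge1$. Take the family of Lemma 2 with $D=1$, independent of $(Z,Y)$. Let $Y'_{m,l}=Y_{m,l}$ if $g_{m,l}>0$, and $Y'_{m,l}=e_1$ otherwise. By property 2, given $(Z,G)$ these requests are independent with laws
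$$p'_m=e_1+\lambda_m(p_m-e_1),\qquad\lambda_m=\Pr(g_{m,0}>0\mid G).$$

Put $\tau_\omega=\operatorname{sign}(h_\omega)\psi_\omega$. By property 3, $h_\omega$ is independent of $\big(Z,Y,(g_{m,l})_{O_\omega}\big)$. Hence (11) applies to both $\tau_\omega$ and $-\tau_\omega$.

Property 4 and the arcsine formula for Gaussian signs give
$$\mathbb E[\operatorname{sign}(h_\omega)\lambda_m]=\mathbb E[\operatorname{sign}(h_\omega)\mathbf 1\{g_{m,0}>0\}]=\tfrac1\pi\arcsin(\rho_{\omega m}^k).$$
Since $\mathbb E\psi_\omega=0$, it follows that
$$\mathbb E\langle\tau_\omega,p'_m\rangle=\frac{\Gamma'}{\pi}\,\rho_{\omega m}\arcsin(\rho_{\omega m}^k).$$

On $[-1,1]$ we have $\arcsin y=y+\sum_{j\ge2}\beta_jy^j$, where $\beta_j\ge0$ and $\sum_{j\ge2}\beta_j=\pi/2-1$. Thus (11) gives
$$\Big|V_{k+1}+\sum\nolimits_{j\ge2}\beta_jV_{jk+1}\Big|\le\frac{\pi R^*}{\Gamma'} .$$
Taking the supremum over $k\ge1$ yields $\bar V\le\pi R^*/\Gamma'+(\pi/2-1)\bar V$. Therefore
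$$\Gamma'\bar V\le\frac{2\pi}{4-\pi}R^*.\tag{12}$$

**Step 2: rounding.** Fix $\Phi:\mathbb R^D\to\Delta$. For $y\in\mathbb R^D$, let $s(y)$ be the first index maximizing $|\langle W_s,B_\Phi y\rangle|$. Let $\sigma(y)\in\{0,\pm1\}$ be the sign of that inner product. Put
$$\Psi(y)=\sigma(y)W_{s(y)},\qquad U(y)=\sigma(y)u_{s(y)} .$$
Then $\Psi$ is odd and $\langle\Psi(y),B_\Phi y\rangle=\|B_\Phi y\|_W$.

Take the family of Lemma 2 with $k=1$, and draw the requests independently from the laws $\Phi(g_{m,l})$. Given $G$, they are independent with laws $p'_m=\mathbb E[\Phi(g_{m,0})\mid G]$. By property 3 and the oddness of $\Psi$, (11) applies to $\tau_\omega=\Psi(h_\omega)$.

Let hats denote coefficients in the orthonormal Hermite basis, indexed by $\mathbf i\in\mathbb N_0^D$. Property 4 and the Hermite formula for correlated Gaussians [18, Ch. 11] give
$$\mathbb E\langle\tau_\omega,p'_m\rangle=\mathbb E\langle\Psi(h_\omega),\Phi(g_{m,0})\rangle=\sum_{k\ge0}\phi_k\rho_{\omega m}^k,\qquad\phi_k=\sum_{|\mathbf i|=k}\langle\hat\Psi(\mathbf i),\hat\Phi(\mathbf i)\rangle .$$
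Here $\phi_0=0$ and $\phi_1=\mathbb E\langle\Psi(g),B_\Phi g\rangle=\mathbb E\|B_\Phi g\|_W$.

For $\mathbf i\ne0$ the entries of $\hat\Phi(\mathbf i)$ sum to zero. The offsets $c_s$ therefore drop out, and $\langle\hat\Psi(\mathbf i),\hat\Phi(\mathbf i)\rangle=\langle\hat U(\mathbf i),w(\hat\Phi(\mathbf i))\rangle$. By Cauchy–Schwarz and Parseval,
$$\sum\nolimits_{k\ge1}|\phi_k|\le\big(\mathbb E\|U(g)\|^2\big)^{1/2}\big(\mathbb E\|w(\Phi(g))\|^2\big)^{1/2}\le\Gamma'.$$

Now (11) gives $R^*\ge\phi_1V_1-\Gamma'\bar V$. Combining this with (12),
$$\mathbb E\|B_\Phi g\|_W\cdot\frac{R^{\rm rw}}{\Gamma'}\le\Big(1+\frac{2\pi}{4-\pi}\Big)R^*=\frac{4+\pi}{4-\pi}R^*.$$
Take the supremum over $D$ and $\Phi$, and let $\Gamma'\downarrow\Gamma$. ∎

## Appendix D: Proof of Lemma 3

Implied constants here depend on $W,\mu,\zeta$, but not on $d$ or the profile.

**Decomposition of the target.** Let $x\sim\mu^{\otimes d}$. Write the orthogonal decomposition $p_x=\sum_{S\subseteq\{1,\dots,d\}}p^S(x_S)$ of [18, Ch. 8]. Each $p^S$ has zero mean in each of its variables, and $\sum_S\mathbb E\|p^S\|^2=\mathbb E\|p_x\|^2\le1$.

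Put $\bar p=p^\emptyset$, and let $P_j$ be the matrix with columns $p^{\{j\}}(c)=\mathbb E[p_x\mid x_j=c]-\bar p$. Then
$$\sum\nolimits_j\operatorname{tr}(P_jD_\mu P_j^T)\le1.\tag{13}$$
By (7) and the zero-mean property, the target is $t=\sum_St^S$, where
$$t^S=\sum\nolimits_{x_S}p^S(x_S)\prod\nolimits_{j\in S}\zeta_j(x_j).$$
In particular $t^\emptyset=\bar p$ and $t^{\{j\}}=P_j\zeta_j$.

The $t^S$ are orthogonal because the $\zeta_j$ are independent and centered. Tensor powers preserve the order in (6), so $\mathbb E\|t^S\|^2\le\alpha^{|S|}\mathbb E\|p^S\|^2$. Hence
$$\mathbb E\Big\|\sum\nolimits_{|S|\ge2}t^S\Big\|_W\le\alpha\max\nolimits_s\|W_s\|.\tag{14}$$

**Selected attributes.** The entries of $\hat p$ and $\hat P_j$ are averages of $q$ independent bounded variables. Their means are the entries of $\bar p$ and $P_j$. By Hoeffding's inequality, all entries are within $d^{-1/5}$ of their means, except with probability $O(d)\exp(-\Omega(d^{1/10}))$. Since $\|\delta-t\|_W=O(d)$ always, the exceptional event contributes $o(1)$ to the risk.

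Outside that event, $j\in J$ implies $|P_j|_\infty>d^{-1/20}$. So $|J|=O(d^{1/10})$ by (13), and
$$\Big\|\bar p-\hat p+\sum\nolimits_{j\in J}(P_j-\hat P_j)\zeta_j\Big\|_W=O(d^{-1/10}).\tag{15}$$
Also $j\notin J$ implies $|P_j|_\infty\le3d^{-1/20}$.

**Discarded attributes.** The set $J$ is independent of $\zeta_1,\dots,\zeta_d$. In view of (14) and (15), it remains to prove
$$\limsup_{d\to\infty}\mathbb E\|X_d\|_W\le\sqrt\alpha\,H,\qquad X_d=\sum\nolimits_{j\in I_d}P_j\zeta_j,\tag{16}$$
for every sequence of profiles and index sets $I_d$ with $\max_{j\in I_d}|P_j|_\infty\le3d^{-1/20}$.

Put $N_d=\sum_{j\in I_d}p^{\{j\}}(x_j)$ and $C_d=\sum_{j\in I_d}P_jD_\mu P_j^T$. Orthogonality, (6) and (13) give
$$\operatorname{Cov}N_d=\mathbb E[p_xN_d^T]=C_d,\qquad\operatorname{Cov}X_d\preceq\alpha C_d,\qquad\operatorname{tr}C_d\le1 .$$
Pass to a subsequence attaining the limit superior. By compactness and tightness, we may assume that $C_d\to C$, that $\operatorname{Cov}X_d\to C'\preceq\alpha C$, and that $(p_x,N_d)$ converges in law to a pair $(p_\infty,N)$ with $p_\infty\in\Delta$.

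The summands of $X_d$ and of $N_d$ are independent, centered and uniformly small. By the Lindeberg central limit theorem, $X_d$ converges in law to $X\sim\mathcal N(0,C')$, and $N\sim\mathcal N(0,C)$. Bounded second moments give uniform integrability. Thus $\mathbb E[p_\infty N^T]=C$ and
$$\mathbb E\|X_d\|_W\to\mathbb E\|X\|_W\le\sqrt\alpha\;\mathbb E\|C^{1/2}g\|_W .$$
The inequality follows from Jensen's inequality after adding to $X$ an independent Gaussian vector with covariance $\alpha C-C'$.

Define $\Phi:\mathbb R^F\to\Delta$ by $\Phi(y)=\mathbb E[p_\infty\mid N=C^{1/2}y]$. Then $B_\Phi C^{1/2}=\mathbb E[p_\infty N^T]=C$. Moreover $B_\Phi$ vanishes on $\ker C$, because $\Phi(g)$ is independent of the component of $g$ in $\ker C$. Hence $B_\Phi=C^{1/2}$, and (3) gives (16). ∎

## Appendix E: Proofs of Lemmas 4 and 5

**Lemma 4.** Consider the $d$ profiles $p^{(j)}_x=e_{x_j}$. Under $p^{(j)}$ the target is $\mu+\zeta_j$ and $Y_l=e_{x^l_j}$. Fix $x^1,\dots,x^q$. In any one scenario, the outputs of a linear learner under these $d$ profiles form an element of the linear space
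$$\mathcal U=\Big\{\Big(a_0+\sum\nolimits_lA_le_{x^l_j}\Big)_{j\le d}\;:\;a_0\in\mathbb R^F,\ A_l\in\mathbb R^{F\times F}\Big\}.\tag{17}$$
This space does not depend on $\boldsymbol\zeta=(\zeta_j)_j$. It contains the constant arrays and has dimension at most $D_0=F+qF^2$.

Put $\|\mathbf y\|_{\rm av}=d^{-1}\sum_j\|y_j\|_W$. Averaging over the $d$ profiles gives
$$R^{\rm lin}\ge\mathbb E\inf\nolimits_{\mathbf y\in\mathcal U}\|\boldsymbol\zeta-\mathbf y\|_{\rm av}.$$

Let $r=\max\|\zeta\|_W$. Comparison with $\mathbf y=0$ shows that the infimum may be restricted to $\|\mathbf y\|_{\rm av}\le2r$. For $\epsilon>0$, this ball has an $\epsilon$-net of size at most $(1+4r/\epsilon)^{D_0}$.

For fixed $\mathbf y$, the variables $\|\zeta_j-y_j\|_W$ are independent, and each ranges over an interval of length at most $2r$. By symmetry and the triangle inequality,
$$\mathbb E\|\zeta_j-y_j\|_W=\tfrac12\mathbb E\big(\|\zeta_j-y_j\|_W+\|\zeta_j+y_j\|_W\big)\ge\mathbb E\|\zeta\|_W .$$
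Hoeffding's lemma and the sub-Gaussian maximal inequality, applied to the net, give
$$R^{\rm lin}\ge\mathbb E\|\zeta\|_W-\epsilon-r\sqrt{2D_0\ln(1+4r/\epsilon)/d}.$$
Since $D_0/d\to0$ and $\epsilon$ is arbitrary, the lemma follows. ∎

**Lemma 5.** The argument is a centered version of the trace-norm duality for $\gamma_2$ [17]. For probability vectors $\nu$ on the rows and $\mu$ on the files, let
$$\varphi(\nu,\mu)=\inf\tfrac12\Big(\sum\nolimits_s\nu_s\|u_s\|^2+\sum\nolimits_f\mu_f\|w_f\|^2\Big),$$
where the infimum is over the factorizations in (2).

The attainable lists of squared norms form a convex set, as is seen by taking weighted direct sums. Rescaling $u$ against $w$ shows that $\Gamma=\inf\frac12(\max_s\|u_s\|^2+\max_f\|w_f\|^2)$. The minimax theorem therefore gives $\max\varphi=\Gamma$. Since $\varphi$ is concave and nonnegative, mixing a maximizer with the uniform vectors gives $\nu,\mu$ with positive entries and $\varphi(\nu,\mu)\ge(1-\epsilon)\Gamma$.

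Take a singular value decomposition with positive singular values,
$$A:=D_\nu^{1/2}(W-W\mu\mathbf 1^T)D_\mu^{1/2}=Q_1\Sigma Q_2^T .$$
The rows of $D_\nu^{-1/2}Q_1\Sigma^{1/2}$ and $D_\mu^{-1/2}Q_2\Sigma^{1/2}$, with $c=W\mu$, form an admissible factorization. Hence $\operatorname{tr}\Sigma\ge\varphi(\nu,\mu)$.

Let $Q=Q_1Q_2^T$, so that $Q^TQ\preceq I$. Since $A\sqrt\mu=0$, where the root is taken entrywise, we also have $Q\sqrt\mu=0$. Draw $s\sim\nu$ and an independent uniform sign, and set
$$\zeta^\circ=\pm\,\nu_s^{-1/2}D_\mu^{1/2}Q^Te_s .$$
Then $\mathbf 1^T\zeta^\circ=0$ and $\mathbb E\zeta^\circ\zeta^{\circ T}=D_\mu^{1/2}Q^TQD_\mu^{1/2}\preceq D_\mu$. Finally,
$$\mathbb E\|\zeta^\circ\|_W\ge\mathbb E|\langle W_s,\zeta^\circ\rangle|\ge\operatorname{tr}\big(D_\nu^{1/2}WD_\mu^{1/2}Q^T\big)=\operatorname{tr}(AQ^T)=\operatorname{tr}\Sigma\ge(1-\epsilon)\Gamma .\qquad∎$$

## Appendix F: Proof of Theorem 3

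Let $\mu$ be uniform and let $T$ be a uniformly random set of $\theta$ files. Put $\zeta=\mathbf 1_T/\theta-\mu$. The variance formula for sampling without replacement gives (6) with
$$\alpha=\frac{F-\theta}{\theta(F-1)}=\frac1{\theta+1}.$$
We use $\mathsf M_d(\mu,\zeta)$ with $d$ large. A leaf is a tuple $(T_1,\dots,T_d)$. MT $x$ moves to a uniformly chosen leaf among those with $x_j\in T_j$ for all $j$.

**Part 1.** Under $p^{(j)}$ the target is uniform on $T_j$. Storing $T_j$ gives hit ratio $1$, and storing $S$ gives $|S\cap T_j|/\theta$.

Fix $x^1,\dots,x^q$. The MPC placements $(S_1,\dots,S_d)$ under the $d$ profiles are determined by the signs of at most $dF^2$ linear forms on the space (17). These forms are the differences between the predicted values of two files. On a space of dimension at most $D_0$, any $n$ linear forms have at most $\sum_{i\le D_0}2^i\binom ni\le(2n+1)^{D_0}$ sign patterns in $\{-,0,+\}^n$. So the tuple of placements lies in a set of size at most $(2dF^2+1)^{D_0}$ that does not depend on the leaf.

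For a fixed tuple, the variables $|S_j\cap T_j|/\theta$ are independent, lie in $[0,1]$, and have mean $1/\theta$. By Hoeffding's lemma and the maximal inequality, the expected hit ratio averaged over $j$ is at most
$$\frac1\theta+\sqrt{\frac{D_0\ln(2dF^2+1)}{2d}} .$$
For large $d$ this is at most $1/\theta+\epsilon$, whatever the linear learner. Some profile $p^{(j)}$ does no better than this average.

**Part 2.** Let $W$ list all sets of at most $\theta$ files. Then $\max_s\|W_s\|=\sqrt\theta$, and (19) below gives $H\le2\sqrt{\ln\theta}$. Since $\alpha<1/\theta$, Lemma 3 shows that the risk of Algorithm 1 is at most $(2\sqrt{\ln\theta}+1)/\sqrt\theta$ for large $d$. The expected hit-ratio loss of MPC is at most twice this. ∎

## Appendix G: Proofs of Corollaries 1–3

By Theorem 2 it suffices to estimate $\Gamma$ and $H$. Let $B_f$ be row $f$ of $B_\Phi$, and let $n_f$ be a unit vector with $\langle B_f,n_f\rangle=\|B_f\|$. Then
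$$\|B_f\|=\mathbb E\big[\Phi_f(g)\langle n_f,g\rangle\big].\tag{18}$$
We use two standard facts [19]. The expected maximum of $k$ centered Gaussians of variance at most one is at most $\sqrt{2\ln k}$. For $k\ge2$ independent standard Gaussians it is $\Omega(\sqrt{\ln k})$.

**Corollary 1.** Summing (18) gives $\sum_f\|B_f\|\le\mathbb E\max_f\langle n_f,g\rangle\le\sqrt{2\ln F}$. Since $\|z\|_W\le\|z\|_1$,
$$H\le\sqrt{2/\pi}\,\sqrt{2\ln F}=2\sqrt{(\ln F)/\pi}.\tag{19}$$

Choose $s,f,f'$ with $W_{sf}=1$ and $W_{sf'}=0$. Let $D=1$, and let $\Phi(y)$ be $e_f$ for $y>0$ and $e_{f'}$ otherwise. Then $B_\Phi=(e_f-e_{f'})/\sqrt{2\pi}$, so $H\ge1/\pi$. The bounds on $\kappa$ follow because $8.32\pi<27$.

Clearly $\Gamma\le\gamma_2(W)$. Writing $W_{sf}=\langle u_s,w_f-w_1\rangle+W_{s1}$ and using the triangle inequality for $\gamma_2$ gives $\gamma_2(W)\le2\Gamma+1$. ∎

**Corollary 2.** The choice $u_s=W_s$ and $w_f=e_f$ gives $\Gamma\le\sqrt\theta$.

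For the reverse bound, let $T$ be a placement with $\theta$ files. All its subsets are placements. Take any factorization, and let $\bar w$ be the mean of $w_f$ over $T$. Let $\sigma$ be a uniform sign vector on $T$, with mean $\bar\sigma$ and level sets $S_+$ and $S_-$. Then $\sigma_f-\bar\sigma=\langle u_{S_+}-u_{S_-},w_f-\bar w\rangle$ for $f\in T$. Multiplying by $\sigma_f$, summing and taking expectations gives
$$\theta-1\le2\max_s\|u_s\|\;\mathbb E\Big\|\sum_{f\in T}\sigma_f(w_f-\bar w)\Big\|\le2\sqrt\theta\,\max_s\|u_s\|\max_f\|w_f\| .$$
Hence $\Gamma\ge\sqrt\theta/4$.

To bound $H$ from below, let $\Phi(y)=e_{\arg\max_{f\in T}y_f}$ on $\mathbb R^T$. Vectors supported on $T$ satisfy $\|z\|_W\ge\|z\|_1/2$. Therefore
$$H\ge\frac1{\sqrt{2\pi}}\sum_{f\in T}\|B_f\|\ge\frac1{\sqrt{2\pi}}\sum_{f\in T}\mathbb E[\Phi_f(g)g_f]=\frac{\mathbb E\max_{f\in T}g_f}{\sqrt{2\pi}}=\Omega(\sqrt{\ln\theta}).$$

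To bound $H$ from above, take any $\Phi$ and put $m_f=\mathbb E\Phi_f(g)$. At most $\theta^2$ files have $m_f\ge\theta^{-2}$. By (18), their norms $\|B_f\|$ sum to at most $\sqrt{2\ln(\theta^2+1)}$. For the other files, Hölder's inequality gives $\|B_f\|\le3^{1/4}m_f^{3/4}$, so their squared norms sum to at most $\sqrt3/\theta$. Use $\|z\|_W\le\|z\|_1$ on the first group and $\|z\|_W\le\sqrt\theta\|z\|$ on the second. This gives
$$H\le\sqrt{2\ln(\theta^2+1)}+3^{1/4}.$$

Thus $\Gamma/H=\Theta(\sqrt{\theta/\log\theta})$. When all subsets of $\mathcal F$ are placements, $\|z\|_1/2\le\|z\|_W\le\|z\|_1$, which gives the statement for the $\ell_1$ error. ∎

**Corollary 3.** The $F\times F$ triangular matrix of ones has $\gamma_2=\Theta(\log F)$ [11]. Corollary 1 gives $(\gamma_2-1)/2\le\Gamma\le\gamma_2$. Also $\Gamma\ge1/2$, because $1=W_{11}-W_{12}=\langle u_1,w_1-w_2\rangle$. Hence $\Gamma=\Theta(\log F)$.

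For any $\Phi$, put $X_s=\sum_{f\le s}\langle B_f,g\rangle$ and $X_0=0$. For $s'<s$, Bessel's inequality gives
$$\mathbb E(X_s-X_{s'})^2\le\mathbb E\Big(\sum_{s'<f\le s}\Phi_f(g)\Big)^2\le\sum_{s'<f\le s}m_f .$$
These increments are dominated by those of a Brownian motion at the times $\sum_{f\le s}m_f\in[0,1]$. The Sudakov–Fernique inequality [19] gives $\mathbb E\max_sX_s\le\sqrt{2/\pi}$. By symmetry and $X_0=0$, we get $H\le2\sqrt{2/\pi}$. Together with $H\ge1/\pi$, this proves $\kappa=\Theta(\log F)$. ∎
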